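# Improved Local Coordinate Coding using Local Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Coordinate Coding (LCC) with local tangents (Yu & Zhang, 2010) approximates a function on an $m$-dimensional manifold from its values and tangential derivatives at $N$ anchor points. Its error bound is of order $N^{-3/m}$ on flat manifolds, with $m+1$ anchors active at each point, and only $N^{-2/m}$ on curved ones. This paper replaces local affine interpolation by interpolation along a local curve. With the same information per anchor and $k$ active anchors, the error becomes $O(N^{-\theta/m})$, where $\theta=2k/(1+\frac12+\dots+\frac1k)$, provided the function and the manifold have $2k$ derivatives. No flatness is needed, and $\theta$ does not depend on $m$. With only three derivatives, every $\theta<3$ is reached with $k$ independent of $m$. We also prove that $\theta\sim2k/\ln k$ is optimal, including the constant, when $k\to\infty$ and $\ln k=o(m)$. Without tangents the optimum is asymptotically $k/\ln k$.

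## 1. Introduction

We study how to represent a smooth nonlinear function $f(x)$, $x\in\mathbb R^d$, as a linear function of a sparse code of $x$. The dimension $d$ may be very large, but the data lie on a manifold of dimension $m$. A code has two costs: the total number $N$ of anchor points, and the number $k$ of anchors active at any one $x$. We say that it has *order* $\theta$ if its error is $O(N^{-\theta/m})$.

LCC (Yu et al., 2009) combines the values of $f$ at nearby anchors and has order 2. Yu & Zhang (2010) added tangential derivatives at the anchors. Their main bound, Lemma 3.1, gives order 3 on a flat manifold, but falls back to order 2 when the manifold is curved. They asked for coding schemes that provably improve on LCC without local flatness.

Several other constructions are known. Super-vector coding (Zhou et al., 2010) gets order 2 from one anchor and its gradient. Do & Cheung (2016) get higher orders by storing higher derivative tensors at every anchor. Local polynomial reproduction (Wendland, 2001) reaches any order from function values, also on manifolds (Sober et al., 2021; Hangelbroek et al., 2024), and gradients raise its order by one (X. Han, 2003).

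These methods share a disadvantage: their guarantees rest on reproducing polynomials exactly. From values and tangents, $k$ active anchors can reproduce polynomials only up to degree $O_m(k^{1/m})$, and they cannot reproduce quadratics if $k\le m$.

This paper shows that this dependence on the dimension is unnecessary. We arrange the anchors so that every point is extremely close to a polynomial curve through $k$ of them, and we interpolate along that curve. This gives order about $2k/\ln k$ on sufficiently smooth manifolds of every dimension. An entropy argument shows that no arrangement of anchors does asymptotically better when $k$ is subexponential in $m$.

Two ideas are borrowed from other fields. Bhargava et al. (2021) evaluate polynomials over finite fields by turning the expansion of a point over a subfield into a curve, and interpolating values and derivatives along it. Harmonic sums like ours, and the entropy inequality behind them, occur in priority encoding and multilevel diversity coding (Albanese et al., 1996; Roche et al., 1997). Our contributions are a multiscale construction for real smooth functions, and a proof that every accurate sparse code must contain such a multilevel structure.

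Section 2 reviews the earlier bound and introduces local curves. Section 3 states the upper and lower bounds on manifolds. Section 4 gives the algorithm, Section 5 compares anchor counts, and Section 6 discusses limitations. Proofs are in the appendix.

## 2. Sparse Coordinate Coding and Local Curves

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $|\cdot|$ for the maximum norm on the parameter space $\mathbb R^m$. Derivatives carry the induced multilinear norms. Let $H_k=\sum_{i=1}^k1/i$.

**Definition 2.1 (Smoothness Classes)** *For an integer $s\ge2$, let $\mathcal F_s$ be the set of $C^s$ functions on $\mathbb R^d$ whose derivatives of orders $1,\dots,s$ have norm at most 1 everywhere.*

Yu & Zhang (2010) call $f$ $(\alpha,\beta,\nu)$-Lipschitz smooth if, for all $x$ and $u$,

$$\|\nabla f(x)\|\le\alpha,\qquad |f(x+u)-f(x)-\nabla f(x)^\top u|\le\beta\|u\|^2,$$

$$|f(x+u)-f(x)-0.5(\nabla f(x+u)+\nabla f(x))^\top u|\le\nu\|u\|^3 .$$

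This corresponds to $s=3$ (see Appendix A.4).

**Definition 2.2 (Sparse Coding)** *A $k$-sparse coding of $\mathcal M\subset\mathbb R^d$ with anchor set $C\subset\mathbb R^d$ assigns to each $x\in\mathcal M$ a set $S(x)\subset C$ of at most $k$ anchors, weights $\gamma_v(x)$ summing to 1, and vectors $\xi_v(x)\in\mathbb R^d$. None of these depends on $f$. The approximation is*

$$\hat f(x)=\sum_{v\in S(x)}\Big(\gamma_v(x)f(v)+\nabla f(v)^\top\xi_v(x)\Big).$$

*The coding has type $p=1$ if all $\xi_v$ are required to vanish, and type $p=2$ otherwise. Its error on $\mathcal F_s$ is $\sup_{f\in\mathcal F_s}\sup_{x\in\mathcal M}|f(x)-\hat f(x)|$.*

LCC has type 1. LCC with local tangents has type 2, with $\xi_v=0.5\gamma_v\Pi_v(x-v)$, where $\Pi_v$ projects onto the tangent space at $v$. Suppose that

$$\|(I-\Pi_x)(x'-x)\|\le c(\mathcal M)\|x'-x\|^2\qquad(x,x'\in\mathcal M).\tag{1}$$

Then Lemma 3.1 of (Yu & Zhang, 2010) bounds $|f(x)-\hat f(x)|$ by

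$$0.5\alpha\Big\|x-\sum_v\gamma_vv\Big\|+0.5\alpha\,c(\mathcal M)\sum_v|\gamma_v|\|x-v\|^2+\nu\sum_v|\gamma_v|\|x-v\|^3.\tag{2}$$

Some $x$ is at distance at least a constant times $N^{-1/m}$ from all anchors. The middle term therefore limits (2) to order 2 whenever $\alpha\,c(\mathcal M)>0$.

Polynomial reproduction in a chart removes this term, but needs many active anchors. Suppose that a coding is exact on all polynomials of degree less than $q$ in $m$ variables. One active set $S$ must serve a set of positive measure, so no nonzero such polynomial can vanish on $S$ together with its gradient. Counting dimensions, and considering squares of affine functions, gives

$$k\ge\frac1{m+1}\binom{m+q-1}{m},\qquad\text{and}\qquad k\ge m+1\ \text{ if }q\ge3.\tag{3}$$

To get below (3), we give up exactness. Let $t\in\mathbb R^m$ be the target, and let $c$ be a curve with $c(z)$ close to $t$ for some $z\in[0,1]$. Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials of the nodes $0,\dots,k-1$. Define

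$$Tg=\sum_{j=0}^{k-1}\Big(\gamma_j\,g(c(j))+Dg(c(j))\,\zeta_j\Big),$$

where

$$\begin{aligned}
p=1:\quad&\gamma_j=\ell_j(z),&&\zeta_j=0;\\
p=2:\quad&\gamma_j=\big(1-2\ell_j'(j)(z-j)\big)\ell_j(z)^2,&&\zeta_j=(z-j)\ell_j(z)^2c'(j)+\ell_j(z)\big(t-c(z)\big).
\end{aligned}\tag{4}$$

For $p=2$, this is Hermite interpolation along the curve, followed by a gradient step from $c(z)$ to $t$. In both cases $\sum_j\gamma_j=1$.

**Lemma 2.1 (Approximation along a Curve)** *Let $1\le J\le k$ be an integer and $0<\tau\le1$. Suppose that $c(u)=\sum_{h=0}^{k-1}a_hu^h$ satisfies*

$$|a_h|\le\tau^{\max(h,J)}\quad(h\ge1),\qquad|t-c(z)|\le\tau^k.\tag{5}$$

*Let $g$ be $C^s$, with derivatives of orders $1,\dots,s$ bounded by 1, on a convex set containing $t$ and $c([0,k])$. Then*

$$|g(t)-Tg|\le A\,(\tau^{pk}+\tau^{Js}),$$

*where $A$ depends only on $k$ and $s$.*

A small anchor set can supply such a curve for every target.

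**Lemma 2.2 (Anchors for All Curves)** *Let $B\ge2$ be an integer, and put $r=k!$, $\tau=B^{-r}$ and $\Gamma=J+H_k-H_J$. There is a set $Z\subset\mathbb R$ of at most $(k^kB)^{r\Gamma}$ points with the following property. For every $m$ and every $t\in[0,1]^m$, some curve satisfies (5) with $z=1/B$ and has $c(0),\dots,c(k-1)\in Z^m$.*

For example, let $k=2$ and $J=1$, and let $d_1,d_2,\dots$ be the vectors of base-$B$ digits of $t$. The curve is

$$c(u)=d_1B^{-1}+d_2B^{-2}+(d_3+d_4u)B^{-3}.$$

Each coordinate of $c(0)$ and $c(1)$ takes only $O(B^3)$ values, yet $c(1/B)$ is within $B^{-4}$ of $t$. With tangents and $s=4$ the error is $O(B^{-8})$, so two anchors give order $8/3$. In general, the $i$-th group of digits is compressed by a factor $i$, which produces the harmonic number.

## 3. Data Manifolds

**Definition 3.1 (Smooth Manifold)** *A compact $m$-dimensional submanifold $\mathcal M\subset\mathbb R^d$ is $s$-smooth with constants $(L,K)$ if there are $C^s$ immersions $\varphi_1,\dots,\varphi_L:[-1,2]^m\to\mathcal M$, with derivatives of orders $1,\dots,s$ bounded by $K$, such that the sets $\varphi_a([0,1]^m)$ cover $\mathcal M$.*

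Every compact $C^s$ submanifold without boundary qualifies, however strongly it is curved.

**Theorem 3.1 (LCC with Local Curves)** *Let $\mathcal M$ be $s$-smooth with constants $(L,K)$. Let $p\in\{1,2\}$, $k\ge1$ and $J=\lceil pk/s\rceil$. For every $N\ge L$ there is a $k$-sparse coding of type $p$, with at most $N$ anchors, whose error on $\mathcal F_s$ is at most*

$$A\,(N/L)^{-\theta/m},\qquad\theta=\frac{pk}{J+H_k-H_J}.\tag{6}$$

*The anchors lie on $\mathcal M$, each $\xi_v(x)$ is tangent to $\mathcal M$ at $v$, and $\sum_v|\gamma_v(x)|\le A$. The constant $A$ depends only on $k$, $s$ and $K$.*

In particular,

$$\theta=\frac{pk}{H_k}\quad\text{if }s\ge pk,\qquad\text{and}\qquad\frac1\theta\le\frac1s+\frac{H_k}{pk}\quad\text{for all }s.$$

Expanding $\xi_v$ in a tangent basis gives $m+1$ features per anchor, as in (Yu & Zhang, 2010). Unlike in (2), curvature now affects only the constant. Three anchors already give order $36/11>3$ when $s\ge6$. The theorem also improves (2) for the original function class.

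**Corollary 3.1 (Lipschitz Smooth Functions)** *Let $k$ be a multiple of 3 and let $\mathcal M$ be 3-smooth. For every $(\alpha,\beta,\nu)$-Lipschitz smooth $f$, the coding of Theorem 3.1 with $p=2$ and $s=3$ satisfies*

$$\sup_{x\in\mathcal M}|f(x)-\hat f(x)|\le A\,(\alpha+\beta+\nu)(N/L)^{-\theta/m},\qquad\theta>3-\frac2k.$$

*For $k=3$ we have $\theta=18/7$. If the first derivatives of the charts are only bounded by $K$ and $K$-Lipschitz, the same bound holds with one of the $k$ vectors $\xi_v(x)$ allowed to be non-tangent.*

The last case includes every compact $C^1$ submanifold without boundary that satisfies (1), since (1) makes the derivatives of its local graph charts Lipschitz.

We now turn to optimality. An order $\theta$ is *attainable*, for given $\mathcal M,s,k,p$, if there are $k$-sparse codings of type $p$ with at most $N$ anchors and error $O(N^{-\theta/m})$ on $\mathcal F_s$ as $N\to\infty$. Here anchors may lie anywhere in $\mathbb R^d$, and the weights and the vectors $\xi_v$ are unrestricted.

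**Theorem 3.2 (Limits of Sparse Coding)** *Let $\mathcal M$ be any $m$-dimensional $C^1$ submanifold. Every attainable order satisfies $\theta\le\min(s,pk)$. For $k\ge3$ it also satisfies the following bounds.*

*(i) If $\ln k\le m$, then, with an absolute implied constant,*

$$\theta\le\frac{pk}{\ln k}\left(1+O\left(\frac{\ln\ln k}{\ln k}+\sqrt{\frac{\ln k}{m}}\right)\right).$$

*(ii) For every $m$, with $A_m$ depending only on $m$,*

$$\theta\le A_m\,k/(\ln k)^{1-1/m}.$$

Suppose that $k\to\infty$ and $\ln k=o(m)$. If $s\ge pk$, the two theorems show that the best order on every $s$-smooth manifold is

$$(1+o(1))\,\frac{pk}{\ln k}.$$

Thus local tangents asymptotically double the best order available from function values alone. For arbitrary $s$ in the same regime, the order in (6) is within a factor $2+o(1)$ of optimal.

## 4. Algorithm

The proofs give the following procedure, which solves no Lasso problem. Fix $k$, $J$ and a large base $B$, and put $r=k!$.

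- Divide the digit positions $1,\dots,kr$ into $k$ consecutive levels of $r$ positions. Cut level $i$ into consecutive blocks, of length 1 if $i\le J$ and of length $i$ otherwise. Let $o(n)\ge0$ be the offset of position $n$ from the start of its block.
- Write $x=\varphi_a(t)$ with $t=\sum_{n\ge1}d_nB^{-n}$ and $d_n\in\{0,\dots,B-1\}^m$. Form the curve
$$c(u)=\sum_{n=1}^{kr}d_nB^{-n}(Bu)^{o(n)}.\tag{7}$$
- Activate the anchors $v_j=\varphi_a(c(j))$ for $0\le j<k$. Give $v_j$ the features $\gamma_j$ and $\xi_j=D\varphi_a(c(j))\zeta_j$, using (4) with $z=1/B$. Add the features of coinciding anchors.
- Fit a linear model to these features.

## 5. Comparisons

Table 1 evaluates (3) and (6) at $m=64$, the number of tangent directions used for MNIST in (Yu & Zhang, 2010). The saving is paid for with smoothness, since polynomial reproduction needs only $\theta$ derivatives for order $\theta$. However, (6) shows that any $s>\theta$ already permits a value of $k$ independent of $m$.

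*Table 1.* Active anchors for a given order, using values and tangents.

| Order | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Polynomial reproduction, $m=64$ (necessary) | 65 | 737 | 12,529 | 172,901 |
| Local curves, any $m$, $s=2k$ (sufficient) | **3** | **5** | **7** | **9** |

## 6. Discussions

The order of a sparse coordinate coding is governed by the number of active anchors, and is almost unaffected by the dimension or curvature of the manifold. For smooth enough functions, about $\frac12\theta\ln\theta$ active anchors with tangents suffice for a large order $\theta$. This many are also necessary when $m\gg\ln\theta$.

Some gaps remain. For fixed $m$ and $k\to\infty$, our bounds differ by a factor $O_m((\ln k)^{1/m})$. We do not claim that (6) is the exact optimum for particular $s$ and $k$. The lower bound concerns codings whose linear coefficients are values and gradients at anchors, as in (2), rather than arbitrary sparse feature maps.

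The results are asymptotic in $N$, and the constants grow rapidly with $k$. The construction also uses known charts and deliberately uneven anchors. Whether comparable anchors can be learned from unlabeled data is an open question.

## A. Proofs

In A.1–A.4, implied constants depend only on $k$, $s$ and, where it occurs, $K$.

### A.1. Proof of Lemma 2.1

Put $w=t-c(z)$. By (5), on $[0,k]$ we have $|c-t|\lesssim\tau^J$, $|c'|\lesssim\tau^J$, and $|c^{(h)}|\lesssim\tau^h$ for all $h\ge1$. Also $|\gamma_j|\lesssim1$ and $|\zeta_j|\lesssim\tau^J$.

Let $G$ be the Taylor polynomial of $g$ at $t$ of degree $s-1$. Its derivatives of all positive orders are $O(1)$ within distance $O(1)$ of $t$, and

$$|g(y)-G(y)|\lesssim|y-t|^s,\qquad\|Dg(y)-DG(y)\|\lesssim|y-t|^{s-1}.\tag{8}$$

These are the only properties of $g$ that we use. They give $g(t)=G(t)$ and $|T(g-G)|\lesssim\tau^{Js}$.

It remains to estimate $G(t)-TG$. Each term of the chain rule for $(G\circ c)^{(n)}$ is a derivative of $G$ applied to vectors $c^{(h_1)},\dots,c^{(h_l)}$ with $h_1+\dots+h_l=n$. The same applies to $F(u)=DG(c(u))w$. Hence, on $[0,k]$,

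$$|(G\circ c)^{(n)}|\lesssim\tau^n\quad(1\le n\le2k),\qquad|F^{(k)}|\lesssim\tau^k|w|\le\tau^{2k}.$$

For $p=1$, the Lagrange remainder formula gives $TG=G(c(z))+O(\tau^k)=G(t)+O(\tau^k)$.

For $p=2$, $TG$ is the sum of the Hermite interpolant of $G\circ c$ and the Lagrange interpolant of $F$, both evaluated at $z$. Their remainder formulas give

$$TG=G(c(z))+DG(c(z))w+O(\tau^{2k})=G(t)+O(\tau^{2k}),$$

where the last step uses $|w|^2\le\tau^{2k}$. ∎

### A.2. Proof of Lemma 2.2

Use the blocks of Section 4 and the curve (7). Every $i\le k$ divides $r$, so the number of blocks is $Jr+\sum_{J<i\le k}r/i=r\Gamma$. A block of length $l$ starting at position $b$ contributes

$$B^{-b}\big(d_b+d_{b+1}u+\dots+d_{b+l-1}u^{l-1}\big).$$

Thus $c$ has degree less than $k$. The point $c(1/B)$ is $t$ truncated after $kr$ digits, so $|t-c(1/B)|\le\tau^k$.

For $h\ge1$, only blocks in levels $i>\max(h,J)$ contribute to $a_h$. Their starting positions are distinct and exceed $r\max(h,J)$. Therefore

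$$|a_h|\le\sum_{b>r\max(h,J)}(B-1)B^{-b}=\tau^{\max(h,J)}.$$

For $u\in\{0,\dots,k-1\}$, each coordinate of a block's contribution is $B^{-b}$ times an integer in $[0,k^kB)$. Let $Z$ consist of all sums with one such term per block. It has at most $(k^kB)^{r\Gamma}$ elements. ∎

### A.3. Proof of Theorem 3.1

Since $s\ge p$, we have $1\le J\le k$. Put

$$B=\big\lfloor k^{-k}(N/L)^{1/(r\Gamma m)}\big\rfloor.$$

There is $B_0(k)\ge2$ such that, for $B\ge B_0(k)$, the curves of Lemma 2.2 satisfy $|c-t|\le1$ on $[0,k]$. They then stay in $[-1,2]^m$.

If $B<B_0(k)$, then $(N/L)^{1/m}\lesssim1$. One anchor per chart, used with weight 1, has error at most $K$, which suffices.

Otherwise, take $C=\bigcup_a\varphi_a(Z^m\cap[-1,2]^m)$, so that $|C|\le N$. The coding of Section 4 has $\hat f(x)=T(f\circ\varphi_a)$, bounded weights, and tangent vectors $\xi_v$. The derivatives of $f\circ\varphi_a$ of orders $1,\dots,s$ are $O(1)$. Since $Js\ge pk$, Lemma 2.1 gives

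$$|f(x)-\hat f(x)|\lesssim\tau^{pk}=B^{-rpk}\lesssim(N/L)^{-pk/(\Gamma m)}.\qquad∎$$

### A.4. Proof of Corollary 3.1

Convolution with a smooth, compactly supported probability density preserves the three inequalities defining Lipschitz smoothness. For a smooth function satisfying them, Taylor expansion gives $|D^2f[u,u]|\le2\beta\|u\|^2$ and $|D^3f[u,u,u]|\le12\nu\|u\|^3$. By polarization, each mollification lies in $O(\alpha+\beta+\nu)\,\mathcal F_3$. Values and gradients converge pointwise as the kernel shrinks, by the second defining inequality. It is therefore enough to treat $f\in\mathcal F_3$.

Apply Theorem 3.1 with $J=2k/3$. Since $H_k-H_J\le\ln(3/2)$, we get $\theta\ge3k/(k+0.61)>3-2/k$. For $k=3$ we get $\theta=6/(2+\frac13)=18/7$.

Now suppose that the chart $\varphi$ has only a Lipschitz derivative. Fix $x=\varphi(t)$ and set $g=f\circ\varphi-\nabla f(x)^\top\varphi$. Then

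$$Dg(y)=\big(\nabla f(\varphi(y))-\nabla f(x)\big)^\top D\varphi(y).$$

Consequently (8) holds with $s=3$ for

$$G(y)=g(t)+\tfrac12D^2f(x)\big[D\varphi(t)(y-t),\,D\varphi(t)(y-t)\big].$$

Let $e=x-T\varphi$, with $T$ applied coordinatewise. This vector does not depend on $f$. The argument of A.1 gives

$$f(x)-T(f\circ\varphi)=\nabla f(x)^\top e+O(\tau^{2k}).$$

For $p=2$, $T$ is exact on affine functions, so $\|e\|\lesssim\tau^{2J}$. Add $e$ to $\xi_{v_0}(x)$. The first term on the right becomes $(\nabla f(x)-\nabla f(v_0))^\top e=O(\tau^{3J})=O(\tau^{2k})$. ∎

### A.5. An Entropy Inequality

The next lemma is the converse argument of multilevel diversity coding. We write $\operatorname{Ent}$ for Shannon entropy in nats, and $V_I=(V_j)_{j\in I}$.

**Lemma A.1** *Let $V_1,\dots,V_n$ be random variables in a set of at most $N$ elements. Let $X_0,\dots,X_W$ be finite-valued random variables, with $X_0$ constant and each $X_{w-1}$ a function of $X_w$. Let $1\le i_1\le\dots\le i_W\le n$. Suppose that, whenever $|I|=i_w$,*

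$$\operatorname{Ent}(X_w\mid X_{w-1})-\operatorname{Ent}(X_w\mid X_{w-1},V_I)\ge b_w.$$

*Then $\ln N\ge\sum_{w=1}^Wb_w/i_w$.*

*Proof.* Let $h(i,w)$ be the average of $\operatorname{Ent}(V_I\mid X_w)/i$ over all $I$ of size $i$. Han's inequality (T. S. Han, 1978) says that the average entropy per variable of the $i$-element subfamilies is nonincreasing in $i$. Applied to each conditional law, it shows that $h(i,w)$ is nonincreasing in $i$.

By symmetry of conditional mutual information, the hypothesis gives $h(i_w,w-1)-h(i_w,w)\ge b_w/i_w$. Sum over $w$, using $h(i_w,w)\ge h(i_{w+1},w)$, $h(i_1,0)\le\ln N$ and $h(i_W,W)\ge0$. ∎

### A.6. Proof of Theorem 3.2

Let $\theta$ be attainable, put $\epsilon=N^{-1/m}$, and let $N\to\infty$. In estimates involving $N$, implied constants may depend on anything except $N$, the coding and the point $x$.

**Step 1: reduction to a ball.** Some coordinate projection $\mathbb R^d\to\mathbb R^m$ maps $\mathcal M$ onto a set containing a ball $\Omega$. We use only functions that factor through this projection, and replace the anchors by their images. Fix a smooth compactly supported $\chi$ equal to 1 on $\Omega$, and discard the anchors outside its support.

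Call a polynomial *bounded* if its degree and coefficients are $O(1)$. If a bounded polynomial $g$ vanishes on the active anchors, the coding returns zero for $\chi g^p$, which is $O(1)$ times a member of $\mathcal F_s$. Thus every $x\in\Omega$ has a set $S(x)$ of at most $k$ anchors such that

$$g\text{ bounded},\quad g|_{S(x)}=0\quad\Longrightarrow\quad|g(x)|\lesssim\epsilon^{\theta/p}.\tag{9}$$

For a fixed set of anchors and fixed constants, (9) is a closed condition on $x$. We may therefore choose $S(x)$ measurably.

By volume, at least half of $\Omega$ is at distance $\gtrsim\epsilon$ from all anchors. At such a point, a bump of radius $\asymp\epsilon$ and height $\asymp\epsilon^s$ shows that $\theta\le s$. A product of affine functions, one vanishing at each active anchor, shows by (9) that $\theta\le pk$. This settles $m=1$, so assume $m\ge2$.

**Step 2: a slice.** Take $x$ in that half of $\Omega$ and a uniformly random unit vector $e$. With probability at least $1/2$, we have $|e^\top(v-x)|\gtrsim\|v-x\|$ for all $v\in S(x)$. By Fubini's theorem, we can first fix $e$, and then a hyperplane orthogonal to it, so that this holds on a subset of the hyperplane of measure $\gtrsim1$.

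After a rigid motion, write points as $(u,y)\in\mathbb R\times\mathbb R^{m-1}$ and anchors as $v=(u_v,y_v)$, with the hyperplane given by $u=0$. Abbreviate $S(0,y)$ to $S(y)$. We have a bounded set $E\subset\mathbb R^{m-1}$ of measure $\gtrsim1$ such that

$$|u_v|\gtrsim\epsilon\qquad(y\in E,\ v\in S(y)).\tag{10}$$

**Step 3: polynomials vanishing on anchors.** Fix a degree $q\ge1$. Let $\Phi(y)$ be the vector of the $Q=\binom{q+m-1}{m-1}$ monomials in $y$ of degree at most $q$. For each set $I$ of at most $k$ anchors we construct a $Q\times Q$ matrix $P_I(u)$ of bounded polynomials with

$$P_I(u_v)\Phi(y_v)=0\quad(v\in I),\qquad\det P_I(u)=\prod_{v\in I}(u-u_v).$$

We use the elimination step of Hermite–Padé approximation (Beckermann & Labahn, 1994). Start with the identity and add the anchors of $I$ in a fixed order. To add $v$ to a current matrix $P$, compute $\omega=P(u_v)\Phi(y_v)$ and choose $j$ maximizing $|\omega_j|$. If $\omega\ne0$, subtract $\omega_l/\omega_j$ times row $j$ from each row $l\ne j$. Then multiply row $j$ by $u-u_v$. The new matrix satisfies the condition at $v$ and keeps the earlier ones. Its coefficients stay bounded because $|\omega_l/\omega_j|\le1$ and $u_v=O(1)$.

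From now on write $P_I=P_I(0)$. By (10),

$$|\det P_I|\gtrsim\epsilon^{|I|}\qquad(y\in E,\ I\subset S(y)).\tag{11}$$

Each entry of $P_I\Phi(y)$ is the value at $(0,y)$ of a bounded polynomial vanishing on $I$.

**Step 4: a set all of whose subsets constrain the point.** Fix a positive integer $n<\theta/p$, and put

$$\sigma=\frac{\theta/p-n}{k}\in(0,1],\qquad\tau=\epsilon^\sigma.$$

We claim that, for large $N$, each $y\in E$ has an $n$-element set $R(y)\subset S(y)$ with

$$\|P_I\Phi(y)\|_\infty\le\tau^{|I|}\qquad\text{for all nonempty }I\subset R(y).\tag{12}$$

If not, we can repeatedly remove from $S(y)$ a nonempty set $I$ violating this inequality, until fewer than $n$ anchors remain. Each removed set supplies a bounded polynomial that vanishes on it and exceeds $\tau^{|I|}$ in absolute value at $(0,y)$. Multiply these polynomials together with the factors $u-u_v$ of the remaining anchors. The product is bounded and vanishes on $S(y)$. By (10), its absolute value at $(0,y)$ is

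$$\gtrsim\tau^k\epsilon^{n-1}=\epsilon^{\theta/p-1}.$$

This contradicts (9) and proves the claim.

Let $Y$ be uniform on $E$, and let $V_1,\dots,V_n$ list $R(Y)$, chosen measurably. Fix $\kappa>0$ and integers $0=i_0<i_1<\dots<i_W\le n$. Let $X_0$ be constant. For $w\ge1$, let $X_w$ be the dyadic cube containing $Y$ whose side $\Delta_w$ lies in $(\epsilon^{\kappa i_w}/2,\epsilon^{\kappa i_w}]$. The cubes are nested. Since $E$ is bounded and has measure $\gtrsim1$,

$$\operatorname{Ent}(X_w\mid X_{w-1})=(m-1)\kappa(i_w-i_{w-1})\ln(1/\epsilon)+O(1).\tag{13}$$

**Step 5: proof of (i).** Take $q=1$ and $\kappa=\sigma$, so that $Q=m$ and $\Phi(y)=(1,y)$. Condition on the values of $V_I$ for an index set of size $i_w$, and let $P$ be the matrix of these anchors.

By (12), for each possible cube $X_w$, the box $[1,1+\Delta_w]\times X_w$ lies in $\{a\in\mathbb R^m:\|Pa\|_\infty\lesssim\Delta_w\}$. This set has volume $\lesssim\Delta_w^m/|\det P|$, and the boxes have disjoint interiors. By (11), only $O(\epsilon^{-i_w})$ cubes are possible. Hence

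$$\operatorname{Ent}(X_w\mid X_{w-1},V_I)\le i_w\ln(1/\epsilon)+O(1).$$

Apply Lemma A.1 with (13), divide by $\ln(1/\epsilon)$, and let $N\to\infty$. We obtain

$$m+W\ge(m-1)\,\sigma\sum_{w=1}^W\Big(1-\frac{i_{w-1}}{i_w}\Big).\tag{14}$$

Let $0<\delta\le1$ satisfy $\ln(\delta n)>1$. Choose $i_1=1$ and $i_w=\lceil(1+\delta)i_{w-1}\rceil$. By induction, $i_w+1/\delta\le(1+\delta)^w/\delta$, so $W=\lfloor\delta^{-1}\ln(\delta n)\rfloor$ has $i_W\le n$. Each summand in (14) is at least $\delta/(1+\delta)$, and $\delta W\ge\ln(\delta n)-1$. Since $\theta/p=n+\sigma k$, it follows that

$$\frac\theta p\le n+(1+\delta)\,k\,\frac m{m-1}\left(\frac1{\ln(\delta n)-1}+\frac1{\delta m}\right).\tag{15}$$

This also holds trivially when $n\ge\theta/p$.

Put $\lambda=\ln k\le m$, $n=\lceil k/\lambda^2\rceil$ and $\delta=\max(1/\lambda,\sqrt{\lambda/m})$. Then $\ln(\delta n)\ge\lambda-3\ln\lambda$ and $1/(\delta m)\le\lambda^{-1}\sqrt{\lambda/m}$. So (15) gives (i) once $k$ exceeds an absolute constant. For smaller $k\ge3$, (i) follows from $\theta\le pk$.

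**Step 6: proof of (ii).** Take $n=\lceil\sqrt k\rceil$. We may assume $n<\theta/p$, since otherwise (ii) is immediate. Let $q\ge1$ be the least degree with $Q\ge2/\sigma$. Then $q=O_m(\sigma^{-1/(m-1)})$, where $O_m$ hides a constant depending only on $m$. Take $\kappa=\sigma/(3q)$, $i_w=2^{w-1}$ and $W=1+\lfloor\log_2n\rfloor$.

Condition on $X_{w-1}$ and on $V_I$ with $|I|=i=i_w$. By (11) and Hadamard's inequality, the longest row of the corresponding matrix has norm $\gtrsim\epsilon^{i/Q}\ge\tau^{i/2}$. This row is the coefficient vector of a polynomial $g$ of degree at most $q$, determined by $V_I$. By (12), $|g(Y)|\le\tau^i$. On the other hand, rescaling and the equivalence of norms on polynomials give

$$\sup_{X_w}|g|\gtrsim\Delta_w^q\,\tau^{i/2}\asymp\tau^{5i/6},$$

which exceeds $\tau^i$ for large $N$. Therefore $X_w$ meets the zero set of the nonzero polynomial $g^2-\tau^{2i}$.

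By (Wongkew, 1993), for $\Delta\le\rho$, the $\Delta$-neighbourhood of the zero set of a nonzero polynomial of bounded degree on $\mathbb R^{m-1}$ has volume $O(\Delta\rho^{m-2})$ inside any ball of radius $\rho$. Thus only $O((\Delta_{w-1}/\Delta_w)^{m-2})$ cubes $X_w$ are possible, where $\Delta_0=1$. Together with (13), this shows that Lemma A.1 applies with

$$b_w=\kappa(i_w-i_{w-1})\ln(1/\epsilon)-O(1).$$

Letting $N\to\infty$ gives $m\ge\kappa W/2$. Hence

$$\sigma\log_2n\le6mq=O_m(\sigma^{-1/(m-1)}),$$

so $\sigma=O_m((\ln k)^{-(m-1)/m})$. Substituting in $\theta=p(n+\sigma k)$ proves (ii). ∎
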